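# Sharp Error Bounds for Snapshot Compressive Imaging with Independent, Markov and Shifted Binary Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Jalali bounded the error of compression-based recovery in snapshot compressive imaging (SCI) with i.i.d. Bernoulli masks, and showed that their bound is smallest at a mask density below one half. We reduce the additive term of their bound by a factor at least proportional to the number of frames $B$, with no loss in the leading constant. We then determine the worst-case error itself, up to absolute constants, in all parameters at once. This characterization does not require independence. For masks with in-frame Markov dependence, it replaces a penalty exponential in $B$ by the correct dependence on the correlation length, and it yields a cube-root law for the optimal density. For shifted copies of one mask, we show that moving the mask by one pixel per frame multiplies the effective rate of the code by $B$. At density one half, moving it along a Sidon set is within a factor $O(\ln B)$ of using $B$ independent masks.

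## I. Introduction

An SCI camera multiplies each of the $B$ frames of a video or hyperspectral cube by a mask and records the sum on one sensor with $n$ pixels [5]. Recovery is possible only because the cube is structured. A general way to express this structure is to assume that the cube can be compressed, and to search the codebook for the best fit to the measurements. This decoder is known as compressible signal pursuit (CSP) [3], [4].

Suppose that the code uses $R$ nats per sensor pixel and has distortion $\delta$ per entry, and that the entries lie in an interval of length $\rho$. For i.i.d. $\mathrm{Bern}(p)$ masks, the main theorem of Zhao and Jalali [1, Theorem 1] states that, with probability at least $1-2e^{-t}$, the mean squared error of CSP is at most

$$\Big(1+\frac{Bp}{1-p}\Big)\delta+\frac{\rho^2B\sqrt{2(R+t/n)}}{p(1-p)}.\tag{1}$$

Since (1) is only an upper bound, the density that minimizes it need not be a good one. Moreover, learned masks vary smoothly in space [7], and some cameras produce all their masks by translating one pattern [6]. Two questions remain.

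**Question 1.** What is the true worst-case error of CSP, and which mask density minimizes it?

**Question 2.** How much is lost when the masks are spatially correlated, or are shifts of one another?

The part of Question 2 that concerns shifts was raised in [1]. Our contributions are as follows.

1. For i.i.d. masks, we prove a bound that improves (1) for every $B\ge2$, and we find the order of the worst-case error.
2. We extend this two-sided result to in-frame Markov masks of any correlation length, and derive the optimal density.
3. We bound the error for every pattern of shifts, with matching lower bounds for linear motion and for Sidon sets.

### A. Related work

CSP was introduced in [4] and analyzed for SCI with Gaussian masks in [3]. The closest results to ours are those of [1] and its extended version [2]. Theorem 4.1 of [2] has the additive term of (1), up to a constant, and also tracks the error of the mean frame, which we do not. Additive terms of the same form appear in the later work on untrained networks [8] and on saturation [9]. These results are all upper bounds. In [1], [2], shifts are modeled indirectly, by masks that are Markov across frames and independent across pixels. We treat actual shifts in place of that model. Shifted and independent masks were compared numerically in [10].

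Our proofs use several known ideas. The Fourier approach to small-ball probabilities is due to Esseen and Halász [11]; see [12] for linear images of random vectors. The principle that lower tails can be controlled without two-sided concentration is developed in [13]. Splitting a dependent sum into interleaved subsequences goes back to Hoeffding [14]. Lemma 1 below combines the Fourier approach with the integration by parts behind the Cramér–Rao inequality.

### B. Notations

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Shannon entropy in nats is written $\mathrm{Ent}$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

### C. Outline

Sections II and III define the measurements and the decoder. Section IV states the results, Section V proves them, and Section VI concludes. The Appendix states the two concentration inequalities that we use.

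## II. Problem statement

Let $B\ge2$. A signal is an array $\mathbf x=(x_{ij})$ in the cube $\mathcal K=[-\rho/2,\rho/2]^{nB}$, where $i\le B$ indexes frames and $j\le n$ indexes pixels. Given mask entries $D_{ij}\in\{0,1\}$, the camera records $\mathbf y=\mathbf H\mathbf x$, where

$$y_j=\sum_{i=1}^BD_{ij}x_{ij}.$$

The decoder knows $\mathbf y$ and $\mathbf H$. In all our models, each vector $\mathbf d_j=(D_{1j},\dots,D_{Bj})$ has i.i.d. $\mathrm{Bern}(p)$ entries, with $0<p<1$. The models differ in how these vectors depend on one another.

## III. Compression-based SCI recovery

A code of rate $r$ and distortion $\delta$ for a class $\mathcal Q\subset\mathcal K$ has a codebook $\mathcal C$ with $|\mathcal C|\le2^{Br}$, and assigns to each $\mathbf x\in\mathcal Q$ a codeword $\tilde{\mathbf x}$ with $\|\mathbf x-\tilde{\mathbf x}\|^2\le nB\delta$. Our $\delta$ is thus the quantity $\delta/(nB)$ of [1]. As in the proofs of [1], codewords lie in $\mathcal K$. We assume $0<\delta\le\rho^2/4$, since the zero codeword already achieves $\rho^2/4$.

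The CSP estimate and its error are

$$\hat{\mathbf x}\in\arg\min_{\mathbf c\in\mathcal C}\|\mathbf y-\mathbf H\mathbf c\|,\qquad \mathrm{err}=\frac{\|\mathbf x-\hat{\mathbf x}\|^2}{nB}.$$

Ties may be broken by any rule that depends on $\mathbf y$, $\mathbf H$ and $\mathcal C$. The *worst-case error* $\mathcal E$ is the supremum of $\mathrm E[\mathrm{err}]$ over all classes $\mathcal Q$, all codes of rate $r$ and distortion $\delta$, and all $\mathbf x\in\mathcal Q$. As in [1], the signal is fixed before the masks are drawn.

Throughout, let

$$\sigma^2=p(1-p),\qquad s=B\sigma^2,\qquad \kappa=1+\frac{Bp}{1-p},\qquad R=\frac{Br\ln2}{n}.$$

## IV. Characterization of effect of masks

### A. i.i.d. Bernoulli masks

**Theorem 1.** *Let the $D_{ij}$ be i.i.d. $\mathrm{Bern}(p)$.*

*(a) For every $\mathbf x\in\mathcal Q$ and $\epsilon,t>0$, with probability at least $1-2e^{-t}$,*

$$\mathrm{err}\le(1+\epsilon)^2\Big[\Big(\sqrt{\kappa\delta}+\rho\sqrt{\tfrac{2t}{n\sigma^2}}\Big)^2+\frac{\rho^2(R+t/n)}{2\epsilon}\Big(1+\frac3{2s}\Big)\Big].\tag{2}$$

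*The right side at $t=0$ is an upper bound on $\mathcal E$.*

*(b) If $r\ge1$, then*

$$\mathcal E\asymp\min\Big\{\rho^2,\ \kappa\delta+\frac{\rho^2R}{\ln(1+s)}+\frac{\rho^2R}{\ln\big(1+\rho\sqrt{R/(\kappa\delta)}\big)}\Big\}.\tag{3}$$

**Corollary 1.** *For i.i.d. masks, with probability at least $1-2e^{-t}$,*

$$\mathrm{err}\le\kappa\delta+5.2\,\rho^2\sqrt{R+t/n}\,/\sigma .$$

The additive term in (1) is larger than this one by the factor $\sqrt2B/(5.2\sigma)>B/2$. So Corollary 1 implies (1) for all parameter values.

With $\epsilon=1$, the gain is greater, because the additive term becomes linear in $R$. For (1) to guarantee an error of order $\delta$, one needs $p\lesssim1/B$ and $B\lesssim(n\delta^2/(r\rho^4))^{1/5}$. Theorem 1 gives $\mathcal E\lesssim\delta$ at $p=1/B$ whenever $B\lesssim n\delta/(r\rho^2)$.

### B. Binary Markov masks: in-frame dependence

Now let the $B$ masks be independent, and let each sequence $D_{i1},\dots,D_{in}$ be a stationary Markov chain. The chain moves from $0$ to $1$ with probability $q_0$, and from $1$ to $0$ with probability $q_1$. Put $\gamma=q_0+q_1$, so that $p=q_0/\gamma$.

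We assume $\gamma\le1$, which means that neighboring entries are nonnegatively correlated. The correlation length is of order $1/\gamma$, and $\gamma=1$ is the i.i.d. case. Define

$$z=\rho\sqrt{\frac{\gamma R}{\kappa\delta}},\qquad \Phi_1=\frac{\rho^2R}{\ln(1+\gamma s)},\qquad \Phi_2=\frac{\rho^2R}{\ln(1+z)}.$$

The following theorem is our main result.

**Theorem 2.** *Consider the Markov masks above.*

*(a) For every integer $L\ge1$ and every $\epsilon>0$, with $\gamma_L=1-(1-\gamma)^L$,*

$$\mathcal E\le(1+\epsilon)^2\Big[\frac{\kappa\delta}{\gamma_L}+\frac{\rho^2RL}{2\epsilon}\Big(1+\frac{3}{2\gamma_Ls}\Big)\Big].\tag{4}$$

*For each $\mathbf x\in\mathcal Q$, the same expression bounds $\mathrm{err}$ with probability at least $1-2e^{-t}$, after $R$ is replaced by $R+t/n$ and $\sqrt{\kappa\delta}$ by $\sqrt{\kappa\delta}+7\rho\sqrt{(t+2)/(\gamma n\sigma^2)}$.*

*(b) If $r\ge1$, then*

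$$\mathcal E\asymp\min\{\rho^2,\ \kappa\delta+\Phi_1+\Phi_2\}.\tag{5}$$

*Moreover, every decoder has worst-case error at least $c\min\{\rho^2,\Phi_1\}$.*

In [1, Theorem 2] and [2, Theorem 4.5], a nontrivial probability requires an additive term of at least $\rho^2\sqrt{32R}/(\sigma^2(1-\theta_1))$. Here $\theta_1$ is the contraction coefficient of the chain $(\mathbf d_j)$. The Bhattacharyya bound gives

$$1-\theta_1\le\big(\sqrt{q_0(1-q_1)}+\sqrt{q_1(1-q_0)}\big)^B,$$

so that term grows exponentially in $B$ for fixed $q_0,q_1$ with $\gamma<1$. By (5), the actual penalty is much smaller. At $p=1/2$, correlation lengths up to $B$ increase $\Phi_1$ by only a factor $O(\ln B)$. Correlation also interacts with the distortion of the code: $\Phi_2\asymp\rho\sqrt{\kappa\delta R/\gamma}$ when $z\le1$.

Because (5) is two-sided, it can be used to optimize the error itself.

**Corollary 2.** *Fix $\gamma$ and $r\ge1$, and let*

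$$\eta=\Big(\frac{\rho^2R}{\gamma\delta}\Big)^{1/3},\qquad p^\circ=\min\Big\{\frac12,\frac{\max\{1,\eta\}}B\Big\}.$$

*Then*

$$\inf_p\mathcal E(p)\asymp\mathcal E(p^\circ)\asymp\min\Big\{\rho^2,\ \delta+\frac{\rho^2R}{\ln(1+\gamma\min\{B,\eta\})}\Big\}.$$

*If $1\le\eta\le\min\{B/2,1/\gamma\}$ and $\delta\eta^2\le c\rho^2$ for a small enough $c$, then the optimal error has order $\delta^{1/3}(\rho^2R/\gamma)^{2/3}$. In that case every $p$ whose error is within a factor two of the optimum satisfies $p\asymp\eta/B$.*

In particular, if $\eta\le1$ and $B\delta\le\rho^2$, then the worst-case error at $p=1/2$ exceeds the optimum by a factor of order $B$.

### C. Shifted masks: out-of-frame dependence

Identify the pixels with a set $\mathcal J$ of $n$ points in $\mathbb Z$ or $\mathbb Z^2$. Let $(W_w)$ be one pattern of i.i.d. $\mathrm{Bern}(p)$ cells. For distinct shifts $\tau_1,\dots,\tau_B$, set $D_{ij}=W_{j+\tau_i}$. Let $M$ be the number of cells used, and let

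$$\chi=\max_{u\ne0}|\{(i,i'):\tau_i-\tau_{i'}=u\}|.$$

The shifts form a *Sidon set* when $\chi=1$.

**Theorem 3.** *Consider the shifted masks above.*

*(a) For all shifts and all $\epsilon>0$,*

$$\mathcal E\le(1+\epsilon)^2\Big[\kappa\delta+\frac{\rho^2R}{2\epsilon}\Big(\chi+1+\frac3{2\sigma^2}\Big)\Big].\tag{6}$$

*For each $\mathbf x\in\mathcal Q$, the same expression bounds $\mathrm{err}$ with probability at least $1-2e^{-t}$, after $R$ is replaced by $R+t/n$ and $\sqrt{\kappa\delta}$ by $\sqrt{\kappa\delta}+\rho\sqrt{2Bt/(n\sigma^2)}$.*

*(b) Let $r\ge1$, $p\le1/2$ and $M\le2n$. Then every choice of shifts has*

$$\mathcal E\gtrsim\min\{\rho^2,\ \kappa\delta+\rho^2R/p\},$$

*and Sidon sets attain this order.*

*(c) Let $r\ge1$, $3\le B\le n$, $\mathcal J=\{1,\dots,n\}$ and $\tau_i=i$. Then (3) holds with $R$ replaced by $BR$.*

For example, take $p=1/2$ and let $\delta\to0$. As long as they are below $\rho^2$, the worst-case errors have the following orders.

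| Masks | Order of $\mathcal E$ |
|---|---|
| $B$ independent masks | $\rho^2R/\ln B$ |
| One mask, Sidon shifts, $M\le 2n$ | $\rho^2R$ |
| One mask, linear motion | $\rho^2RB/\ln B$ |

On a planar sensor, Sidon shifts need only displacements of order $B$. For an odd prime $q\in[B,2B]$, the Erdős–Turán parabola $\tau_i=(i,\,i^2\bmod q)$ is a Sidon set [15], because a nonzero difference determines $i-i'$ and $i+i'$ modulo $q$. It satisfies $M\le2n$ on a rectangular sensor whose sides are at least $4B$.

## V. Proofs

### A. Preliminary lemmas

Let $T=\|\mathbf H(\mathbf x-\tilde{\mathbf x})\|^2/(ns)$. For any fixed $\mathbf v$,

$$\mathrm E\|\mathbf H\mathbf v\|^2=\sigma^2\|\mathbf v\|^2+p^2\sum_j\Big(\sum_iv_{ij}\Big)^2\le\sigma^2\kappa\|\mathbf v\|^2.\tag{7}$$

Hence $\mathrm ET\le\kappa\delta$ in all three models.

**Lemma 1.** *Let $\mathbf W$ have independent $\{0,1\}$-valued entries of variance at least $a$. Let $\mathbf V$ be a real matrix whose columns have squared norm at most $\beta$. Then, for $\lambda>0$,*

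$$-\ln\mathrm Ee^{-\lambda\|\mathbf V\mathbf W\|^2}\ge\frac{\ln\det(\mathbf I+2a\lambda\mathbf V\mathbf V^T)}{2+3\lambda\beta}.$$

*Proof.* Let $\mathbf m_w$ be the columns of $\sqrt{2\lambda}\mathbf V$, let $\mathbf G=\sum_w\mathbf m_w\mathbf m_w^T=2\lambda\mathbf V\mathbf V^T$, and let $\mathbf g$ be a standard Gaussian vector. We have

$$e^{-\lambda\|\mathbf V\mathbf W\|^2}=\mathrm E_{\mathbf g}\exp\Big(\mathrm i\sum_wW_w\langle\mathbf m_w,\mathbf g\rangle\Big)$$

and $|\mathrm Ee^{\mathrm i\theta W_w}|^2=1-2\mathrm{Var}(W_w)(1-\cos\theta)\le e^{-2a(1-\cos\theta)}$. Therefore $\mathrm Ee^{-\lambda\|\mathbf V\mathbf W\|^2}\le F(a)$, where

$$F(\alpha)=\mathrm E_{\mathbf g}e^{-\alpha Q(\mathbf g)},\qquad Q(\mathbf g)=\sum_w\big(1-\cos\langle\mathbf m_w,\mathbf g\rangle\big).$$

Fix $\alpha\ge0$. Let $U=\|\mathbf g\|^2/2+\alpha Q$, and let $\mathrm E_\alpha$ be expectation under the density proportional to $e^{-U}$. Note that $\nabla^2U\preceq\mathbf P:=\mathbf I+\alpha\mathbf G$. For a given $w$, put

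$$\boldsymbol\xi=\mathbf P^{-1}\mathbf m_w,\qquad b_w=\langle\mathbf m_w,\boldsymbol\xi\rangle\le2\lambda\beta,\qquad c_w=\mathrm E_\alpha\cos\langle\mathbf m_w,\mathbf g\rangle.$$

Integration by parts gives

$$b_wc_w=\mathrm E_\alpha[\sin\langle\mathbf m_w,\mathbf g\rangle\,\partial_{\boldsymbol\xi}U],\qquad \mathrm E_\alpha(\partial_{\boldsymbol\xi}U)^2=\mathrm E_\alpha\partial^2_{\boldsymbol\xi}U\le b_w.$$

Since $\mathrm E_\alpha\sin^2\langle\mathbf m_w,\mathbf g\rangle\le1-c_w^2$, Cauchy–Schwarz yields $b_wc_w^2\le1-c_w^2$. Thus

$$1-c_w\ge1-\frac1{\sqrt{1+b_w}}=\frac{b_w}{1+b_w+\sqrt{1+b_w}}\ge\frac{b_w}{2+3\lambda\beta}.$$

Summing over $w$,

$$-(\ln F)'(\alpha)=\sum_w(1-c_w)\ge\frac{\mathrm{tr}\big(\mathbf G(\mathbf I+\alpha\mathbf G)^{-1}\big)}{2+3\lambda\beta}.$$

The trace is the derivative of $\ln\det(\mathbf I+\alpha\mathbf G)$. Integrating over $[0,a]$ completes the proof. ∎

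**Lemma 2.** *Let $\mu,A>0$, and suppose that for all $\mathbf v$ with $\|\mathbf v\|_\infty\le\rho$,*

$$\mathrm E\exp(-\mu\|\mathbf H\mathbf v\|^2/\rho^2)\le\exp\big(-A\|\mathbf v\|^2/(B\rho^2)\big).$$

*Then $\mathrm{err}\le(\mu sT+\rho^2\hat R)/A$, where $\hat R$ is a random variable with $\mathrm E\hat R\le R$ and $\mathrm P(\hat R>R+t/n)\le e^{-t}$.*

*Proof.* Define $\hat R$ by

$$e^{n\hat R}=\sum_{\mathbf c\in\mathcal C}\exp\Big(\frac{A\|\mathbf x-\mathbf c\|^2}{B\rho^2}-\frac{\mu\|\mathbf H(\mathbf x-\mathbf c)\|^2}{\rho^2}\Big).$$

The sum has mean at most $e^{nR}$, so Jensen's and Markov's inequalities give the two properties of $\hat R$. To bound the error, keep only the term $\mathbf c=\hat{\mathbf x}$ and use $\|\mathbf H(\mathbf x-\hat{\mathbf x})\|^2\le nsT$. ∎

Call the masks *$(a,L)$-split* if, for every $j$, conditionally on $\mathbf d_{j-L},\mathbf d_{j-2L},\dots$, the entries of $\mathbf d_j$ are independent and have variance at least $a$.

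**Lemma 3.** *For $(a,L)$-split masks and any $\nu,\epsilon>0$, each of the following holds with a variable $\hat R$ as in Lemma 2:*

$$\mathrm{err}\le\frac{2+3\nu}{\ln(1+2aB\nu)}\,(\nu sT+L\rho^2\hat R),\tag{8}$$

$$\mathrm{err}\le(1+\epsilon)^2\Big[\frac{\sigma^2}aT+\frac{\rho^2\hat RL}{2\epsilon}\Big(1+\frac3{2aB}\Big)\Big].\tag{9}$$

*Proof.* Let $\|\mathbf v\|_\infty\le\rho$ and $\mathbf v_j=(v_{1j},\dots,v_{Bj})$. Apply Lemma 1 conditionally to the single row $\mathbf v_j$, with $\beta=\rho^2$. Since $\|\mathbf v_j\|^2\le B\rho^2$, concavity of the logarithm gives

$$-\ln\mathrm E\big[e^{-\nu\langle\mathbf d_j,\mathbf v_j\rangle^2/\rho^2}\,\big|\,\mathbf d_{j-L},\mathbf d_{j-2L},\dots\big]\ge\frac{\|\mathbf v_j\|^2}{B\rho^2}\cdot\frac{\ln(1+2aB\nu)}{2+3\nu}.$$

Iterate this within each residue class modulo $L$, and combine the $L$ classes by Hölder's inequality. The hypothesis of Lemma 2 then holds with $\mu=\nu/L$ and $A=\ln(1+2aB\nu)/(L(2+3\nu))$. This proves (8).

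Next take $\nu=2\epsilon/(aB+3/2)$. By $\ln(1+u)\ge u/(1+u/2)$ and the AM–GM inequality, the first factor in (8) is at most

$$\frac{(1+3\nu/2)(1+aB\nu)}{aB\nu}\le\frac{(1+\epsilon)^2}{aB\nu}.$$

The second factor is nonnegative by (8), so (9) follows. ∎

The last lemma gives lower bounds. A signal that the masks nearly annihilate must depend on the masks. If it has small entropy, however, a fixed codebook can contain its likely values.

**Lemma 4.** *Let $r\ge1$ and $pB\ge1$. Let $\mathbf v\in\mathcal K$ be a function of the masks such that $\|\mathbf v\|^2\ge nB\Delta$ always, and*

$$\mathrm{Ent}(\mathbf v)\le Br/60,\qquad\mathrm E\|\mathbf H\mathbf v\|^2\le ns\kappa\delta/160.$$

*Then $\mathcal E\ge\Delta/10$.*

*Proof.* Put $k=Br\ge2$, $\mathbf x=\mathbf 0$ and $\tilde{\mathbf x}=\sqrt\delta\,\mathbf 1$. Let $\mathcal C$ consist of $\tilde{\mathbf x}$ and all values of $\mathbf v$ that have probability at least $2^{1-k}$. Then $|\mathcal C|\le2^k$. Let $\mathcal Q=\mathcal C\cup\{\mathbf 0\}$.

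Markov's inequality gives

$$\mathrm P(\mathbf v\notin\mathcal C)\le\frac{\mathrm{Ent}(\mathbf v)}{(k-1)\ln2}\le\frac1{20},\qquad\mathrm P\Big(\|\mathbf H\mathbf v\|^2>\frac{ns\kappa\delta}8\Big)\le\frac1{20}.$$

The variable $S=n^{-1}\sum_{i,j}D_{ij}$ is an average of variables with mean $pB$ and variance $s\le pB$. By Cantelli's inequality, $S>pB/2$ with probability at least $1/5$. Since $s\kappa=s+p^2B^2\le2p^2B^2$, on this event

$$\|\mathbf H\tilde{\mathbf x}\|^2\ge n\delta S^2>ns\kappa\delta/8.$$

So, with probability at least $1/10$, the codeword $\tilde{\mathbf x}$ is not a minimizer. Every other codeword has error at least $\Delta$. ∎

### B. Proof of Theorem 1

The masks are $(\sigma^2,1)$-split. Taking expectations in (9) gives the bound on $\mathcal E$.

As a function of the mask entries, $\|\mathbf H(\mathbf x-\tilde{\mathbf x})\|$ is convex and $\rho\sqrt B$-Lipschitz. By Theorem 4 in the Appendix,

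$$\sqrt T\le\sqrt{\kappa\delta}+\rho\sqrt{2t/(n\sigma^2)}$$

with probability at least $1-e^{-t}$. Combining this with (9) and the tail bound on $\hat R$ proves (2). Part (b) is the case $\gamma=1$ of Theorem 2(b), proved below. ∎

### C. Proof of Corollary 1

Scale so that $\rho=1$, and put $\omega=\sqrt{R+t/n}/\sigma$. Since $\mathrm{err}\le1$, we may assume $\kappa\delta+5.2\omega\le1$. Then $\omega<0.2$ and $Y:=\sqrt{\kappa\delta}+\sqrt2\omega\le1$, so $Y^2\le\kappa\delta+2\sqrt2\omega$. Also, $1+3/(2s)\le1/\sigma^2$ because $B\ge2$. With $\epsilon=\omega/2$, the right side of (2) is at most

$$(1+\omega/2)^2(Y^2+\omega)\le Y^2+1.05\omega+1.21\omega\le\kappa\delta+5.2\omega.\qquad∎$$

### D. Proof of Theorem 2

**Part (a).** The $L$-step probabilities of leaving the states $0$ and $1$ are $\gamma_Lp$ and $\gamma_L(1-p)$. In both cases the conditional variance is at least $\gamma_L\sigma^2$. The masks are therefore $(\gamma_L\sigma^2,L)$-split, and (9) gives (4).

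For the probability statement, we need a tail bound on $T$. Let $L_0=\lceil2/\gamma\rceil\le3/\gamma$. Let $f_l$ be the norm of the part of $\mathbf H(\mathbf x-\tilde{\mathbf x})$ indexed by $j\equiv l\pmod{L_0}$. It is a convex, $\rho\sqrt B$-Lipschitz function of $B$ independent chains, each with contraction coefficient $(1-\gamma)^{L_0}\le e^{-2}$.

List these variables frame by frame. The matrix in Theorem 5 then satisfies $\Gamma_{uv}\le e^{-(v-u)}$ for $u\le v$, so $\|\boldsymbol\Gamma\|\le2$. It follows that $X_l=(f_l-\mathrm Ef_l)_+^2/(16B\rho^2)$ has $\mathrm P(X_l>u)\le2e^{-2u}$, and hence $\mathrm Ee^{X_l}\le3$. By convexity and Markov's inequality, the average of the $X_l$ is at most $t+2$ with probability at least $1-e^{-t}$. On that event,

$$\sqrt{nsT}\le\Big(\sum_l(\mathrm Ef_l)^2\Big)^{1/2}+\sqrt{16B\rho^2L_0(t+2)}\le\sqrt{ns\kappa\delta}+7\rho\sqrt{B(t+2)/\gamma}.$$

Insert this and the tail bound on $\hat R$ into (9).

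**Upper bound in (b).** Always $\mathcal E\le\rho^2$. With $w=\min\{\gamma s,z\}$, it suffices to prove $\mathcal E\lesssim\kappa\delta+\rho^2R/\ln(1+w)$. We use the identity $\kappa\delta/\gamma=\rho^2R/z^2$.

If $w\ge1$, apply (8) with $L=1$ and $\nu=w/(\gamma s)\le1$. Since $\nu s\kappa\delta=\rho^2Rw/z^2\le\rho^2R$, we get $\mathcal E\le10\rho^2R/\ln(1+w)$.

If $w<1$, apply (4) with $\epsilon=1$ and $L=\lceil\min\{1/z,1/\gamma\}\rceil$. Since $1/\gamma_L\le1+1/(\gamma L)$,

$$\mathcal E\lesssim\kappa\delta+\frac{\kappa\delta}{\gamma L}+\rho^2R\Big(L+\frac Ls+\frac1{\gamma s}\Big).$$

Here $\kappa\delta/(\gamma L)\le\kappa\delta+\rho^2R/z$. Also $L\le1+1/z\le2/w$ and $L/s\le2/(\gamma s)\le2/w$. Hence $\mathcal E\lesssim\kappa\delta+\rho^2R/w$, which suffices.

**Lower bound in (b).** Put $k=Br\ge B$. We treat the three terms in turn. In the first two steps, the frames are arranged in $\lfloor B/2\rfloor$ pairs, with at most one left over.

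*Step 1: every decoder has worst-case error $\gtrsim\min\{\rho^2,\Phi_1\}$.*

Let $\ell\ge1$ and $1\le m\le\lfloor B/2\rfloor$ be integers, chosen below. Form $m$ disjoint groups of $\lfloor\lfloor B/2\rfloor/m\rfloor$ pairs of frames. Form $\lfloor k/m\rfloor$ consecutive blocks of $\ell$ pixels, discarding pixels beyond $n$.

Give each combination of a block and a group an independent uniform sign $\xi$. On that block, the signal equals $\xi\rho/2$ in the first frame of each pair of the group, and $-\xi\rho/2$ in the second. All remaining entries are zero. There are at most $2^k$ such signals, and we take them as both $\mathcal Q$ and $\mathcal C$.

Suppose that, in every block, the average over its $m$ signs of $\mathrm E\,\mathrm{Var}(\xi\mid\mathbf y,\mathbf H)$ is at least $c$. The conditional mean minimizes squared error, so every decoder then has average error

$$\gtrsim\rho^2\min\{1,R\ell/m\}.\tag{10}$$

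Given $\mathbf H$, the posterior of the signs of a block depends only on the measurements in that block. Let $p'=\min\{p,1-p\}$, so that $Bp'\le2s$.

If $s\le20$, take $m=1$ and $\ell=\lceil1/(\gamma s)\rceil$. All mask entries in a block equal the more likely symbol with probability at least

$$(1-p')^B(1-\gamma p')^{B(\ell-1)}\ge e^{-4s-4}\ge e^{-84}.$$

On this event the measurements of the block vanish and its sign has conditional variance one. So (10) holds. Finally, $\ell\gtrsim1/\ln(1+\gamma s)$ because $\gamma s\le20$.

If $s>20$, take

$$\ell=\lceil1/(8\gamma)\rceil,\qquad I=\ln(1+2s)+(\ell-1)\ln(1+2\gamma s),\qquad m=\lceil2I\rceil.$$

This is allowed, since $m\le1+2\ln(1+2s)+s/2\le s\le B/4$.

We claim that the measurements of a block have entropy at most $I$ given $\mathbf H$. A sum of $u$ terms $\pm\rho/2$ takes at most $u+1$ values. The entries of the signal at each pixel sum to zero, so the first measurement can be computed from the open frames or from the closed ones. By Jensen's inequality, its conditional entropy is at most $\ln(1+Bp')\le\ln(1+2s)$. Each difference $y_{j+1}-y_j$ within the block involves only the frames whose mask changes. Their expected number is $2\gamma s$, so the difference has conditional entropy at most $\ln(1+2\gamma s)$. This proves the claim.

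Summing over the signs of the block, we obtain

$$\sum_\xi\mathrm{Ent}(\xi\mid\mathbf y,\mathbf H)\ge m\ln2-I\ge m(\ln2-1/2).$$

The entropy of a random sign is at most a constant times its standard deviation. Jensen's inequality therefore gives the required bound on the variances, and (10) holds. By concavity, $\ln(1+2s)\le\gamma^{-1}\ln(1+2\gamma s)$. Hence $m\lesssim\ell\ln(1+\gamma s)$, which finishes this step.

*Step 2: $\mathcal E\gtrsim\min\{\rho^2,\kappa\delta\}$ in all three mask models.*

If $pB<1$, then $\kappa<3$. The signal $\mathbf 0$ with the codebook $\{\sqrt\delta\,\mathbf 1\}$ has error $\delta$.

If $pB\ge1$, let $b^2=\min\{\rho^2/4,\kappa\delta/160\}$. Let $\mathbf v$ equal $b$ in the first frame of each pair, $-b$ in the second, and zero in any leftover frame. It has entropy zero, and $\mathrm E\|\mathbf H\mathbf v\|^2\le nsb^2$ by (7). Lemma 4 applies with $\Delta=2b^2/3$.

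*Step 3: $\mathcal E\gtrsim\min\{\rho^2,\Phi_2\}$.*

Let $C_0\ge1$ be an absolute constant, fixed below. We have $1/\ln(1+z)\le1+1/z$. In each of the following cases, the claim follows from Steps 1 and 2.

- If $z>\gamma s$, then $\Phi_2\le\Phi_1$.
- If $z<\gamma$, then $\Phi_2\le2\rho^2R/z\le2\kappa\delta$.
- If $s\le C_0$, then $\Phi_2\le\rho^2R+\rho\sqrt{\kappa\delta R/\gamma}\le\kappa\delta+2\rho^2R/\gamma\le\kappa\delta+2C_0\Phi_1$.

So assume $s>C_0$ and $\gamma\le z\le\gamma s$. In particular, $pB\ge1$. For a small absolute constant $\theta>0$, put

$$\psi=\ln(1+z),\qquad\ell=\lceil1/z\rceil,\qquad h^2=\frac{s\gamma\psi}{z^2},\qquad N=\min\{n,\lceil\theta k/\psi\rceil\}.$$

If $z\ge1$, then $\ell=1$ and $\psi\ge\ln2$. If $z<1$, then $\psi\ge z\ln2$. In both cases,

$$\ell\psi\ge\ln2,\qquad s\gamma(\ell-1)\lesssim h^2,\qquad s\gamma\ell\lesssim h^2(1+z)^2.\tag{11}$$

In addition, $s/h^2=(z/\gamma)(z/\psi)\le s(1+z)\le(1+s)^2$.

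Divide the frames into two halves, of sizes $\lfloor B/2\rfloor$ and $\lceil B/2\rceil$. Let $\mathbf Z_j\in\mathbb Z^2$ count the open mask entries in each half at pixel $j$. The two variances sum to $s$, and

$$\mathrm E\|\mathbf Z_j-\mathbf Z_{j'}\|^2=2s\big(1-(1-\gamma)^{|j-j'|}\big)\le2s\gamma|j-j'|.\tag{12}$$

Cut the first $N$ pixels into blocks of length $\ell$, the last possibly shorter. For $j$ in a block with first pixel $j_0$, let $\hat{\mathbf Z}_j$ be the rounding of $\mathbf Z_{j_0}$ to $h\mathbb Z^2$. By a fixed rule, choose a unit vector $\mathbf u_j\in\mathbb R^2$ orthogonal to $\hat{\mathbf Z}_j$. Set $v_{ij}=\rho u_{j,1}/2$ for frames in the first half and $v_{ij}=\rho u_{j,2}/2$ for frames in the second. Set $v_{ij}=0$ for $j>N$.

Then $\mathbf v\in\mathcal K$ and $\|\mathbf v\|^2\ge NB\rho^2/12$. For $j\le N$ we have $(\mathbf H\mathbf v)_j=\frac\rho2\langle\mathbf u_j,\mathbf Z_j-\hat{\mathbf Z}_j\rangle$, so (11) and (12) give

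$$\mathrm E\|\mathbf H\mathbf v\|^2\le C\rho^2h^2N.$$

The vector $\mathbf v$ is determined by $\hat{\mathbf Z}_1/h$ and at most $N/\ell$ increments of $\hat{\mathbf Z}/h$ between blocks. An integer-valued variable of variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$ [16]. The coordinates of $\hat{\mathbf Z}_1/h$ have variance $\lesssim1+s/h^2$, so this vector has entropy $\lesssim\ln(2+s)$. By (11) and (12), each increment has second moment $\lesssim(1+z)^2$, and hence entropy $\lesssim1+\psi\lesssim\ell\psi$. Therefore

$$\mathrm{Ent}(\mathbf v)\le C\big(\ln(2+s)+N\psi\big).$$

The constants in these two estimates do not depend on $\theta$ or $C_0$. Given $\theta$, choose $C_0$ so that $\ln(2+s)\le\theta s$ for $s>C_0$. Since $s\le k$, we get $\psi\le\ln(2+s)\le\theta k$ and $N\psi\le2\theta k$. Thus

$$\mathrm{Ent}(\mathbf v)\le3C\theta k,\qquad\mathrm E\|\mathbf H\mathbf v\|^2\le\frac{2C\theta\rho^2s\gamma k}{z^2}=\frac{2C\theta}{\ln2}\,ns\kappa\delta.$$

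For $\theta$ small enough, Lemma 4 gives $\mathcal E\ge\rho^2N/(120n)\gtrsim\min\{\rho^2,\Phi_2\}$. The three steps together prove the lower bound in (5). ∎

### E. Proof of Corollary 2

We have $\rho^2R=\gamma\delta\eta^3$, $z=\gamma\sqrt{\eta^3/\kappa}$ and $s\le pB\le\kappa$. Hence $\min\{\gamma s,z\}\le\gamma\min\{B,\eta\}$ for every $p$, and (5) gives the lower bound.

At $p=p^\circ$, put $b=pB\ge1$. Then $s\ge b/2$ and $\kappa\le3b$. If $\eta\ge1$, then $b\le\eta$ and $b\asymp\min\{B,\eta\}$. In this case $z\ge\gamma b/\sqrt3$ and $\kappa\delta\le3\rho^2R/(\gamma b)$, so (5) gives the upper bound. If $\eta<1$, then $b=1$, and $1/\ln(1+u)\le1+1/u$ shows that $\kappa\delta$, $\Phi_1$ and $\Phi_2$ are each at most $3\delta$.

Under the additional assumptions, the optimum has order $\delta\eta^2$. For every $p$,

$$\Phi_1+\Phi_2\ge\frac{\rho^2R}{\gamma s}+\frac{\rho^2R}z\ge\delta\eta^2\Big(\frac\eta{pB}+\sqrt{\frac{pB}\eta}\Big).$$

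Since $\delta\eta^2\le c\rho^2$, (5) forces the last factor to be bounded for every $p$ within a factor two of the optimum. So $pB\asymp\eta$. ∎

### F. Proof of Theorem 3

**Part (a).** Let $\|\mathbf v\|_\infty\le\rho$. Define $\mathbf V$ by $V_{j,j+\tau_i}=v_{ij}$, with all other entries zero. Then $\mathbf H\mathbf v=\mathbf V\mathbf W$. Every row and column of $\mathbf V$ has at most $B$ nonzero entries, and two distinct rows overlap in at most $\chi$ positions. By Cauchy–Schwarz,

$$\|\mathbf V\mathbf V^T\|_F^2\le\sum_j\Big(\sum_wV_{jw}^2\Big)^2+\chi\sum_w\Big(\sum_jV_{jw}^2\Big)^2\le(\chi+1)B\rho^2\|\mathbf v\|^2.$$

Let $g_l$ be the eigenvalues of $\mathbf V\mathbf V^T$, which sum to $\|\mathbf v\|^2$, and let $\lambda=\mu/\rho^2$. Jensen's inequality with weights proportional to $g_l$ gives

$$\sum_l\ln(1+2\sigma^2\lambda g_l)\ge\sum_l\frac{2\sigma^2\lambda g_l}{1+\sigma^2\lambda g_l}\ge\frac{2\sigma^2\lambda\|\mathbf v\|^2}{1+(\chi+1)s\mu}.$$

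By Lemma 1 with $\beta=B\rho^2$, the hypothesis of Lemma 2 holds with

$$A=\frac{s\mu}{(1+3B\mu/2)(1+(\chi+1)s\mu)}.$$

Choose $\mu=2\epsilon/(3B/2+(\chi+1)s)$. Then $A\ge s\mu/(1+\epsilon)^2$, and (6) follows.

For $\mathbf v=\mathbf x-\tilde{\mathbf x}$, the absolute row and column sums of $\mathbf V$ are at most $B\rho$, so $\|\mathbf V\|\le B\rho$. Applying Theorem 4 to $\|\mathbf V\mathbf W\|$ gives the probability statement.

**Part (b).** Order the $M$ cells by decreasing number of pairs $(i,j)$ that use them. From the top of this list, form $\lfloor Br\rfloor$ groups of $\lfloor1/p\rfloor$ cells, stopping when the cells run out and keeping any shorter last group. Give each group an independent uniform sign. Let $x_{ij}$ be $\rho/2$ times the sign of the group containing $j+\tau_i$, or zero if there is none. Take these signals as $\mathcal Q=\mathcal C$.

The fraction of nonzero entries is at least

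$$\min\{1,\lfloor Br\rfloor\lfloor1/p\rfloor/M\}\gtrsim\min\{1,R/p\}.$$

All cells of a given group are closed with probability at least $(1-p)^{1/p}\ge1/4$, and its sign then has no effect on $\mathbf y$. So every decoder has average error $\gtrsim\rho^2\min\{1,R/p\}$. Step 2 of Section V-D supplies the term $\kappa\delta$. For $\chi=1$, (6) with $\epsilon=1$ matches this lower bound.

**Part (c).** Pixels that are congruent modulo $B$ use disjoint cells, so the masks are $(\sigma^2,B)$-split. Thus (8) and (9) give the bounds for i.i.d. masks with $R$ replaced by $BR$. At $\gamma=1$, the proof of the upper bound in (5) uses only those bounds, so it applies here.

For the lower bound, let $B'=\lceil B/2\rceil\ge2$ and $n'=\lfloor n/B'\rfloor$. For $1\le u\le n'$, define

$$\mathcal J_u=\{(u-1)B'+1,\dots,uB'\},\qquad\mathcal W_u=\{uB'+1,\dots,(u+1)B'\}.$$

Every pixel $j\in\mathcal J_u$ sees every cell $w\in\mathcal W_u$, in frame $w-j\in\{1,\dots,B\}$. Map a signal $\mathbf v'$ with $B'$ frames and $n'$ pixels to the signal $\mathbf v$ with

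$$v_{w-j,\,j}=v'_{w-uB',\,u}\qquad(j\in\mathcal J_u,\ w\in\mathcal W_u),$$

and zeros elsewhere. Such a scene moves together with the mask.

The windows $\mathcal W_u$ are disjoint, so $D'_{iu}=W_{uB'+i}$ defines i.i.d. masks $\mathbf H'$ for the smaller system. We have $\|\mathbf v\|^2=B'\|\mathbf v'\|^2$. The vector $\mathbf H\mathbf v$ consists of $B'$ copies of each entry of $\mathbf H'\mathbf v'$, followed by zeros. Keep the same $\delta$ and the same total number of bits $k=Br\ge B'$. The parameters of the smaller system then satisfy

$$R'\asymp BR,\qquad s'\asymp s,\qquad\kappa'\asymp\kappa,\qquad n'B'^2\asymp nB,\qquad B'n's'\kappa'\le ns\kappa.$$

Now use Section V-D for the smaller system, with $\gamma=1$. The random signal of Step 1 maps to one with the same posterior distribution of signs, so $\mathcal E\gtrsim\min\{\rho^2,\Phi_1'\}$. Step 2 applies directly to the shifted masks.

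In Step 3, either $\Phi_2'\lesssim\kappa'\delta+\Phi_1'$, or we obtain a vector $\mathbf v'$ satisfying the hypotheses of Lemma 4 for the smaller system. In the latter case, its image $\mathbf v$ has the same entropy and

$$\mathrm E\|\mathbf H\mathbf v\|^2=B'\,\mathrm E\|\mathbf H'\mathbf v'\|^2\le ns\kappa\delta/160.$$

So Lemma 4 gives $\mathcal E\gtrsim\min\{\rho^2,\Phi_2'\}$. Since $\ln(1+u)\asymp\ln(1+u')$ whenever $u\asymp u'$, these three bounds give (3) with $R$ replaced by $BR$. ∎

## VI. Conclusion

We have found the order of the worst-case CSP error for i.i.d. masks, for nonnegatively correlated in-frame Markov masks, and for one mask under linear motion or, when $p\le1/2$ and $M\le2n$, Sidon shifts. The results improve the bound of [1] and give a rule for the mask density that is optimal, up to constants, for the error itself. They also show that the path of a moving mask can change the error by a factor of order $B/\ln B$.

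The lower bounds are worst cases over codes, so a particular signal class may be easier. The terms $\kappa\delta$ and $\Phi_2$ have been shown necessary for CSP only, and other decoders may reduce them.

## Appendix: Concentration inequalities for convex functions

Let $\mathbf X$ be a random vector in $[0,1]^N$. Let $f$ be convex and $1$-Lipschitz with respect to the Euclidean norm.

**Theorem 4** (Talagrand, Ledoux; see [17, Theorem 6.10]). *If the entries of $\mathbf X$ are independent, then for $u>0$,*

$$\mathrm P\big(f(\mathbf X)>\mathrm Ef(\mathbf X)+u\big)\le e^{-u^2/2}.$$

For dependent entries, let $\boldsymbol\Gamma$ be the upper triangular matrix with unit diagonal defined as follows. For $i<j$, $\Gamma_{ij}$ is the square root of the largest total variation distance between the conditional laws of $(X_j,\dots,X_N)$ given two values of $(X_1,\dots,X_i)$ that differ only in the last coordinate.

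**Theorem 5** (Samson [18]). *For $u>0$,*

$$\mathrm P\big(|f(\mathbf X)-\mathrm Ef(\mathbf X)|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\|\boldsymbol\Gamma\|^2}\Big).$$
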